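# A cutoff threshold for the heat bath dynamics on the contacts of a staircase walk

Claude

*Autonomous unpublished manuscript*

## Abstract

The contacts of a staircase walk of length $2n$ with the $x$-axis cut it into arches. Martin and Randall introduced a heat bath chain that moves the contacts while keeping the number $k$ of arches fixed, and proved that it mixes in polynomial time. We show that for all $n>k\ge3$ its $\varepsilon$-mixing time is $\pi^{-2}k^3\log_+M+O_\varepsilon(k^3)$, where $M=k^2(n-k)/(n(2n-k))$. There is cutoff if and only if $k/\sqrt n\to\infty$ and $n-k\to\infty$, and the profile is then Gaussian. The threshold $\sqrt n$ is the order of the number of contacts at the adsorption transition. At and below it the chain mixes in $O(k^3)$ steps, however long the walk is. The main tool is a coupling estimate that holds uniformly in $n$ and $k$.

## 1. Introduction

### 1.1. The model

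A staircase walk, or Dyck path, of length $2n$ is a concatenation of *arches*, each of which meets the $x$-axis only at its ends. The number of arches of length $2(j+1)$ is the Catalan number $\mathrm{Cat}_j$. In the adsorbing model, a walk with $k$ arches has weight $\lambda^k$. The typical value of $k$ is bounded for $\lambda<2$, has order $\sqrt n$ for $\lambda=2$, and is asymptotic to $\frac{\lambda-2}{\lambda-1}n$ for $\lambda>2$ (see [7]).

Martin and Randall [11] proved that the mountain/valley chain on these walks is rapidly mixing. Their decomposition reduces the problem to a particle process. Fix $k$, forget the shapes of the arches, and regard the $k-1$ interior contacts as particles. A heat bath move removes one particle and reinserts it between its neighbors with the correct conditional probabilities. Using inequalities for Catalan numbers, they coupled these moves and obtained a polynomial mixing bound.

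We ask whether this particle process can detect the adsorption transition. Its spectral gap turns out not to depend on $n$ at all. Nevertheless, the manner in which it converges changes exactly at $k\asymp\sqrt n$.

### 1.2. Our results

Let $\Delta(t)$ be the worst-case total variation distance from equilibrium after $t$ steps, and let $\tau(\varepsilon)$ be the mixing time. Put
$$M=\frac{k^2(n-k)}{n(2n-k)},\qquad \log_+M=\max(\log M,0).$$
We prove in Theorem 6.5 that, uniformly over $n>k\ge3$,
$$\tau(\varepsilon)=\frac{k^3}{\pi^2}\log_+M+O_\varepsilon(k^3),$$
and that cutoff occurs exactly when $M\to\infty$. In that case Theorem 6.4 gives the profile
$$\Delta\Big(\Big\lfloor\frac{k^3}{\pi^2}(\log M+s)\Big\rfloor\Big)\longrightarrow \operatorname{erf}\big(\tfrac12e^{-s/2}\big).$$

Thus, with the number of contacts typical of a fixed $\lambda$, there is cutoff for $\lambda>2$ and none for $\lambda\le2$. If $k=\lfloor n^a\rfloor$ with $\frac12<a<1$, then $\tau(\varepsilon)\sim(2a-1)\pi^{-2}k^3\log n$. For given $k$ and $n\ge2k$, lengthening the walk *decreases* the leading term until it vanishes. Informally, when $\sqrt n\le k\le n/2$, most of the length lies in about $M$ arches of size $(n/k)^2$. When $k\ll\sqrt n$ it condenses into one arch.

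Wilson's sine weights [14], applied to the coupling of [11], give the bound $O(k^3\log n)$. This has the right order in the adsorbed phase but not at or below the transition. The closest sharp results are those of Lacoin [8] for the exclusion process, and of Caputo, Labbé and Lacoin [3, 4] for heat bath dynamics on the simplex and on interfaces with convex potential. The results of [3, 4] assume log-concave weights. Catalan weights are log-convex, and our gaps become heavy tailed as $n/k$ grows. Chains that change the number of contacts are studied in [1, 5], and the coexistence of monotonicity and condensation in [6, 13]. We know of no earlier sharp mixing result for the present chain.

The main new ingredient is Theorem 5.2. It says that two copies of the chain, one with bounded density, merge in a small multiple of $k^3$ steps once they are close on the scale of the equilibrium fluctuations. As in [3, 8], we use the fluctuations of the area between the copies; a related total mass argument appears in [12]. The difficulty is that we may not lose even a factor $\log k$, although gaps of many different sizes contribute. We match the gap size to the current distance between the copies, and obtain a single drift inequality for the fourth root of the area. For the profile we compare with an exponentially tilted measure, an idea used by Lacoin [9].

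## 2. A Markov chain on the contacts

Throughout, $k\ge3$ and $N=n-k\ge1$. Let the $i$th arch have length $2(\eta_i+1)$. We call $\eta_1,\dots,\eta_k$ the *gaps* and put $x_i=\eta_1+\dots+\eta_i$. The state space is
$$\Omega=\{x\in\mathbb Z^{k+1}:0=x_0\le x_1\le\dots\le x_k=N\}.$$
A uniform walk with $k$ arches induces the distribution $\pi(x)\propto\prod_i\mathrm{Cat}_{\eta_i}$. Let
$$q_m(j)=\frac{\mathrm{Cat}_j\,\mathrm{Cat}_{m-j}}{\mathrm{Cat}_{m+1}},\qquad 0\le j\le m,$$
and let $Q_m(U)=\min\{j:q_m(0)+\dots+q_m(j)\ge U\}$.

**One step of the heat bath chain**

1. Choose a site $i\in\{1,\dots,k-1\}$ and $U\in(0,1)$, uniformly and independently.
2. With $m=x_{i+1}-x_{i-1}$, replace $x_i$ by $x_{i-1}+Q_m(U)$.

The chain is ergodic and reversible with respect to $\pi$. Reversing the sequence of gaps preserves the chain and reverses the coordinatewise order on $\Omega$. We call this map *reflection*.

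We will use the parameters
$$\rho=N/k,\qquad v=\rho(1+\rho)(1+2\rho),\qquad \sigma=\min(\sqrt{kv},\,k^2),$$
$$\theta=\min(\rho,1),\qquad \xi=\min\big(\max(\rho,1),\,k\big)^2 .$$
Note that $M=N^2/(kv)$. Since $\theta\max(\rho,1)^3\le v\le6\theta\max(\rho,1)^3$ and $N\ge1$, we have
$$\xi\le\sigma,\qquad \sigma^2\le6k\theta\xi^{3/2},\qquad M\le k. \tag{1}$$
We speak of the *fluid case* if $\sqrt{kv}\le k^2$; then $N=\sigma\sqrt M$ and $M\ge1/6$. Otherwise we are in the *condensed case*, where $\sigma=k^2$ and $M<1$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on their subscripts, and never on $n$ or $k$.

## 3. Mixing machinery

With $P$ the transition matrix, let $\Delta(t)=\max_x\|P^t(x,\cdot)-\pi\|_{TV}$ and $\tau(\varepsilon)=\min\{t:\Delta(t)\le\varepsilon\}$. A sequence of chains has *cutoff* if $\tau(1-\varepsilon)/\tau(\varepsilon)\to1$ for every $\varepsilon\in(0,\frac12)$.

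For a function $g$ on $\{0,\dots,k\}$ vanishing at both ends, put
$$\|g\|_1=\frac1k\sum_i|g_i|,\qquad \hat g(j)=\frac2k\sum_ig_i\sin\frac{\pi ij}k .$$
Then $g_i=\sum_{j=1}^{k-1}\hat g(j)\sin(\pi ij/k)$ and $\|g\|_1^2\le\sum_j\hat g(j)^2$. Write $\bar x_i=x_i-\rho i$, and let $\varphi(x)$ be the first coefficient of $\bar x$.

Since $q_m$ is symmetric, an updated $x_i$ has mean $(x_{i-1}+x_{i+1})/2$. As in [14], the $j$th coefficient of $\bar x$ is therefore an eigenfunction of $P$, with eigenvalue
$$\beta_j=1-\frac{1-\cos(\pi j/k)}{k-1}.$$
Let $\beta=\beta_1$. Elementary estimates give, for $1\le j<k$,
$$1-\beta_j\ge\frac{2j^2}{k^3},\qquad 0<\beta_j\le\beta e^{-2(j^2-1)/k^3},\qquad \frac{\pi^2}{2k^3}\le-\log\beta\le\frac{\pi^2}{2k^3}\Big(1+\frac Ck\Big). \tag{2}$$
In particular, $\sum_{j\ge1}\beta_j^t\le C\beta^t$ for $t\ge k^3$.

### 3.1. The grand coupling

The next lemma restates the coupling of [11, Lemmas 6.3 and 6.4]. It is closely related to the tree growth procedure of Luczak and Winkler [10].

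**Lemma 3.1 ([11]).** *Both $Q_m(U)$ and $m-Q_m(U)$ are nondecreasing in $m$. Moreover, $q_m(0)=q_m(m)>1/4$.*

*Proof.* The ratio $\mathrm{Cat}_{l+1}/\mathrm{Cat}_l=4-6/(l+2)$ is increasing and less than $4$. This gives the last claim, and also $q_{m+1}(j)\le q_m(j)$ for $0\le j\le m$. By symmetry, $q_{m+1}(j+1)\le q_m(j)$. Summing the first inequality from the left and the second from the right yields $Q_m\le Q_{m+1}\le Q_m+1$. ∎

In the *grand coupling*, all copies use the same $i$ and $U$, even if their values of $N$ differ. By Lemma 3.1, it preserves the coordinatewise order on gap vectors.

The map $(a,b)\mapsto a+Q_{b-a}(U)$ is nondecreasing in each argument and commutes with translations. So the grand coupling also preserves the order on $\Omega$. Moreover, if $D$ is the difference of two copies in $\Omega$, then
$$\text{an update at $i$ moves $D_i$ to a value between $D_{i-1}$ and $D_{i+1}$.} \tag{3}$$
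Hence $\|D\|_\infty$ never increases.

### 3.2. Coalescing discrepancies

Consider walkers on the gap indices $\{1,\dots,k\}$. When site $i$ is updated, all walkers in $\{i,i+1\}$ move together to a uniform element of that set. We call these *coalescing walks*. Let $\Phi(x,y)=\sum_i|\eta_i(x)-\eta_i(y)|$, so that $\|x-y\|_\infty\le\Phi(x,y)\le2N$.

**Lemma 3.2.** *Two coalescing walks are apart at time $t$ with probability at most $C\beta^t$. Under the grand coupling, copies started at $x,y\in\Omega$ satisfy $\mathbb E\,\Phi(X_t,Y_t)\le C\beta^t\,\Phi(x,y)$.*

*Proof.* The transition matrix $T$ of one walker has orthogonal eigenfunctions $\psi_j(a)=\cos(\pi j(a-\frac12)/k)$, with eigenvalues $\beta_j$, for $0\le j<k$. The pair killed on meeting acts on functions on $\{a<b\}$, extended antisymmetrically, as $T\otimes I+I\otimes T-I$.

The functions $\psi_i(a)\psi_j(b)-\psi_j(a)\psi_i(b)$ with $i<j$ thus form an orthogonal eigenbasis. Each is bounded by $2$ and has squared norm at least $k^2/4$. The eigenvalues satisfy $0\le\beta_i+\beta_j-1\le\beta_i\beta_j$. Here nonnegativity holds for $k\ge5$ because $\beta_j\ge\frac12$, and for $k=3,4$ by inspection. Expanding the constant function bounds the survival probability by $8\sum_{i<j}\beta_i^t\beta_j^t$, which is at most $C\beta^t$ when $t\ge k^3$. For smaller $t$ the claim is trivial.

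By the triangle inequality, it suffices to prove the second claim when $\Phi(x,y)=2$. Both gap vectors then arise by adding one unit to a common vector of total $N-1$. Run all three in the grand coupling. When an extra unit lies in the updated pair, it ends in the left gap with probability $\mathbb E[Q_{m+1}(U)-Q_m(U)]=\frac12$. If both extra units lie in the pair, they end in the same gap. So they perform coalescing walks. ∎

It follows that $\Delta(t)\le CN\beta^t$, and the spectral gap is exactly $1-\beta$. Evaluating the eigenfunction $\varphi$ where its modulus is largest gives
$$\Delta(t)\ge\beta^t/2. \tag{4}$$

### 3.3. One infinite gap

Let $Z_1,Z_2,\dots$ be independent with law $\nu_\infty(j)=\mathrm{Cat}_j2^{-2j-1}\asymp(j+1)^{-3/2}$. Then
$$\mathbb E\min(Z_1,u)\le C\sqrt u,\qquad \mathbb P(Z_1+\dots+Z_k>Kk^2)\le CK^{-1/2}. \tag{5}$$
The second bound follows from the first by truncating at $Kk^2$ and applying Markov's inequality.

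Let $X^+$ and $X^-$ start from the greatest and least elements of $\Omega$. These have all their mass in gap $1$ and gap $k$, respectively.

**Lemma 3.3.** *In the grand coupling there are coalescing walks $J^+,J^-$ with the following property. For each $t$ and each sign, the gaps of $X_t^\pm$ other than gap $J_t^\pm$ are bounded above by variables which, given $J_t^\pm$, are independent with law $\nu_\infty$.*

*Proof.* Extend the dynamics to vectors with one infinite gap, replacing an updated pair that contains $\infty$ by $\lim_m(Q_m(U),m-Q_m(U))$. By Lemma 3.1 this preserves the order on gap vectors.

Since $q_m(j)\to\nu_\infty(j)/2$, the infinite gap lands on the right if $U<\frac12$ and on the left if $U>\frac12$. In either case the other gap has conditional law $\nu_\infty$. Updating a finite pair preserves $\nu_\infty\otimes\nu_\infty$. Now dominate $X_0^+$ and $X_0^-$ by vectors with $\infty$ in gap $1$ and gap $k$, respectively, and independent $\nu_\infty$ entries elsewhere. ∎

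Letting $t\to\infty$ gives two stochastic dominations under $\pi$, for any set $\Lambda$ of gaps and any $u\ge0$:
$$N-\max_l\eta_l\ \preceq\ \sum_{l=1}^kZ_l,\qquad \sum_{l\in\Lambda}\min(\eta_l,u)\ \preceq\ u+\sum_{l\in\Lambda}\min(Z_l,u). \tag{6}$$

## 4. A closer look at $\pi$

### 4.1. Independent gaps

Let $p=\rho/(1+2\rho)$ and $\nu_\rho(j)=\mathrm{Cat}_j\,p^j(1-p)^{j+1}$. This is the law of the number of up steps taken before hitting $-1$ by a walk that goes up with probability $p$. It has mean $\rho$ and variance $v$.

Write $\nu=\nu_\rho^{\otimes k}$ and $S_r=\eta_1+\dots+\eta_r$. The updates preserve $\nu$, and $\pi=\nu(\,\cdot\mid S_k=N)$. By the ballot theorem,
$$\nu(S_r=j)=\frac r{2j+r}\,\mathbb P\big(\mathrm{Bin}(2j+r,p)=j\big). \tag{7}$$
Put $w=4p(1-p)=1-(1+2\rho)^{-2}$. Summing the bound $\nu_\rho(j)\le Cj^{-3/2}w^j$ gives
$$\nu(\eta_1^r)\le C\rho(1+\rho)^{2r-2},\qquad r=2,3,4. \tag{8}$$
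In the fluid case, this implies $k\,\nu(\eta_1^4)\le C\sigma^4/M$.

**Lemma 4.1.**

*(a) Let $\Lambda$ be a proper subset of the gaps. Every assignment of values to these gaps with sum at most $N/2$ has $\pi$-probability at most $C$ times its $\nu$-probability.*

*(b) In the fluid case, $\pi(f)\le C\nu(f)$ for every nonnegative increasing or decreasing function $f$ of the gap vector.*

*Proof.* (a) The ratio of the probabilities is $\nu(S_r=j)/\nu(S_k=N)$ for some $1\le r\le k$ and $j\ge N/2$. By (7) and Stirling's formula, the numerator is at most $Ck(N+k)^{-1}N^{-1/2}$. Since $p=N/(2N+k)$, the denominator is at least a constant multiple of the same quantity.

(b) Under the grand coupling, ordered gap vectors stay ordered and converge to their equilibria. So $\pi$ is stochastically increasing in $N$. For increasing $f$ we get $\nu(f)\ge\nu(S_k\ge N)\,\pi(f)$, and for decreasing $f$ the same holds with $\nu(S_k\le N)$.

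By Hölder's inequality, a centered variable $S$ satisfies $\mathbb P(S\ge0)\ge(\mathbb ES^2)^2/(4\,\mathbb ES^4)$. Apply this to $\pm(S_k-N)$, whose variance is $\sigma^2$ and whose fourth moment is at most $C\sigma^4$ by (8). ∎

### 4.2. Gaps at every scale

Fix integers $1\le u\le\xi$ and $R\ge1$, and let $\ell=4\lceil R\sqrt u/\theta\rceil$. The *window* of site $i$ is the set of gaps $\Lambda_i=\{l:i<l\le\min(i+\ell,k)\}$. With $B$ an absolute constant to be chosen, call $i$ *$(u,R)$-good* if both of the following hold, and *bad* otherwise.

- **(G1)** $\sum_{l\in\Lambda_i}\min(\eta_l,u-1)\le BR(u-1)$.
- **(G2)** Either $i+\ell\ge k$, or $u\le\eta_j+\eta_{j+1}<2u$ for some $j$ with $j,j+1\in\Lambda_i$.

**Lemma 4.2.** *There are absolute constants $B$ and $c_0>0$ such that $\pi(i\text{ is }(u,R)\text{-bad})\le Ce^{-2c_0R}$.*

*Proof.* Condition (G1) is trivial if $u=1$. If $u\ge2$, then $\theta=1$. The variables $\min(Z_l,u-1)/(u-1)$ lie in $[0,1]$, and by (5) their means sum to at most $CR$ over the window. The exponential of their sum therefore has mean at most $e^{CR}$. By (6), condition (G1) fails with probability at most $e^{-R}$ once $B$ is large.

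For (G2), note that $\nu(S_2=j)=\mathrm{Cat}_{j+1}p^j(1-p)^{j+2}\ge cj^{-3/2}w^j$ for $j\ge1$. If $\rho\ge1$, then $w^j\ge\frac12$ for $j<2u\le2\rho^2$. If $\rho<1$, then $u=1$ and $w\ge c\rho$. In both cases,
$$\nu(u\le S_2<2u)\ge c\theta/\sqrt u .$$

Suppose $i+\ell<k$, and split the window into two halves. At least one half has sum at most $N/2$, and each half contains $\ell/4$ disjoint adjacent pairs. By Lemma 4.1(a), condition (G2) fails with probability at most $C(1-c\theta/\sqrt u)^{\ell/4}\le Ce^{-cR}$. ∎

Call $x\in\Omega$ *$K$-regular* if both of the following hold.

- **(R1)** In the fluid case, $\|\bar x\|_\infty\le K\sigma$. In the condensed case, $N-\max_l\eta_l\le K\sigma$.
- **(R2)** For every integer $R\ge K$ and every $u\in\{1,2,4,\dots\}$ with $2^{-R}\xi\le u\le\xi$, at most $ke^{-c_0R}$ sites are $(u,R)$-bad.

**Lemma 4.3.** *As $K\to\infty$, the $\pi$-probability of being $K$-regular tends to $1$, uniformly in $n$ and $k$.*

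*Proof.* In the condensed case, (R1) is handled by (5) and (6). In the fluid case, the events $\{\max_i\bar x_i>K\sigma\}$ and $\{\min_i\bar x_i<-K\sigma\}$ are monotone in the gaps. Lemma 4.1(b) and Kolmogorov's inequality bound their probabilities by $C/K^2$.

By Lemma 4.2 and Markov's inequality, (R2) fails with probability at most $\sum_{R\ge K}C(R+1)e^{-c_0R}$. ∎

## 5. A new coupling result

### 5.1. The drift of the area

For $x\le y$, define the *switching coupling* as follows. Both copies update the same site $j$. If $x_{j+1}\le y_{j-1}$, they use independent uniform variables. Otherwise they use the same one. This preserves the order, and equal copies stay equal.

Put $D=y-x$ and
$$A=\sum_iD_i,\qquad a=A/k,\qquad V(x,y)=(a/\sigma)^{1/4}.$$
The expected change of $A$ in one step is $-(D_1+D_{k-1})/(2(k-1))\le0$. By concavity, $V$ is a supermartingale under both of our couplings.

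**Lemma 5.1.** *Let $K\ge1$. Suppose that $x\le y$, that $x\ne y$, and that $x$ is $K$-regular. In the fluid case, suppose also that $\|D\|_\infty\le3K\sigma$. Then one step of the switching coupling decreases $V$ by at least $c_Kk^{-3}$ in expectation.*

*Proof.* Call a site *$u$-active* if updating it changes $A$ by at least $u/2$ in absolute value with probability at least $1/16$. Let $n_u$ be the number of such sites.

For $z\ge-1$ we have $(1+z)^{1/4}\le1+z/4-c\min(z^2,1)$. Since $A$ has nonpositive drift, the new value $V'$ satisfies
$$\mathbb E[V-V']\ \ge\ cV\,\frac{n_u}k\Big(\frac uA\Big)^2\qquad\text{for }0<u\le A. \tag{9}$$

Below, $\eta$ denotes the gaps of $x$. Site $j$ is $u$-active in each of the following situations.

(i) $D_j-D_{j+1}\ge u$. By Lemma 3.1, with probability at least $1/16$ both particles move to the right ends of their intervals. Then $D_j$ becomes $D_{j+1}$.

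(ii) $u\le m\le D_{j-1}$, where $m=\eta_j+\eta_{j+1}$. The two updates are then independent. The new $D_j$ takes each of the values $D_{j-1}$ and $D_{j-1}-m$ with probability at least $1/16$. One of these differs from the old value by at least $u/2$.

*The case of a large difference.* Suppose $d=\|D\|_\infty>3K\sigma$, so that we are in the condensed case. Since $y$ is nondecreasing, we always have $D_{l-1}-D_l\le\eta_l$. By (R1), the drops of $D$ across all gaps but the largest total at most $K\sigma$. As $D_k=0$, some drop is at least $2d/3$. By (i) and (9),
$$\mathbb E[V-V']\ge ck^{-3}(a/\sigma)^{1/4}(d/a)^2\ge ck^{-3}(d/\sigma)^{1/4}\ge ck^{-3}.$$
From now on, assume $\|D\|_\infty\le3K\sigma$ and put $h=a/(3K\sigma)\in(0,1]$.

*Choosing a level.* Let $f(d)=\#\{i:D_i\ge d\}/k$. There is some $d\ge a/2$ with
$$f(d)\,d^{3/2}\ge a^{3/2}/8. \tag{10}$$
Otherwise $a=\int_0^\infty f(z)\,dz\le a/2+a\sqrt2/4<a$. Rounding up, we may take $d$ to be an integer. Then $1\le d\le3K\sigma$, and so $f(d)\ge h^{3/2}/8$.

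*Choosing a gap size.* Let $R=\lceil C_K(1+\log(1/h))\rceil$, with $C_K$ so large that
$$R\ge K,\qquad e^{-c_0R}\le h^{3/2}/16,\qquad 2^{-R}\le\frac h{4(BR+2)}.$$
Let $u$ be the largest power of two such that $u\le\xi$ and $(BR+2)(u-1)+1\le d$. The value $u=1$ always qualifies, and $u\le d\le A$. Maximality and $\xi\le\sigma$ give
$$u\ \ge\ \frac12\min\Big(\xi,\frac d{BR+2}\Big)\ \ge\ \frac{\xi d}{6K\sigma(BR+2)}\ \ge\ 2^{-R}\xi. \tag{11}$$
By (R2), at least $kf(d)/2$ sites $i$ are $(u,R)$-good and have $D_i\ge d$.

*Finding active sites.* Each such $i$ has a $u$-active site in $[i,i+\ell)$. If $D_{l-1}-D_l\ge u$ for some $l\in\Lambda_i$, this follows from (i).

Otherwise, each drop in the window is at most $\min(\eta_l,u-1)$. By (G1), $D$ then stays at least $d-BR(u-1)\ge2u-1$ on $[i,\min(i+\ell,k)]$. Since $D_k=0$, we must have $i+\ell<k$. The site $j$ supplied by (G2) satisfies (ii).

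Each active site serves at most $\ell\le8R\sqrt u/\theta$ values of $i$. Hence $n_u/k\ge f(d)\theta/(16R\sqrt u)$. Using (9), (11), (10) and (1) in turn,
$$\mathbb E[V-V']\ \ge\ c\Big(\frac a\sigma\Big)^{1/4}\frac{\theta f(d)u^{3/2}}{Rk^2a^2}\ \ge\ c_K\Big(\frac a\sigma\Big)^{-1/4}\frac{\theta\xi^{3/2}}{R^{5/2}k^2\sigma^2}\ \ge\ \frac{c_K}{k^3}\cdot\frac{h^{-1/4}}{R^{5/2}}.$$
The last factor is bounded below in terms of $K$ alone. ∎

### 5.2. Merging nearby copies

**Theorem 5.2.** *For every $\delta\in(0,1)$ and $L\ge1$ there is $\alpha\in(0,1]$ such that the following holds for all $n>k\ge3$. Let $X_0,Y_0$ be random states, with the law of $X_0$ bounded by $L\pi$. Suppose that the event*
$$G=\{\|X_0-Y_0\|_1\le\alpha\sigma,\ \ \|X_0-Y_0\|_\infty\le L\sigma\}$$
*has probability at least $1-\delta$. Then for $t\ge2\lceil\delta k^3\rceil$, the laws of $X_t$ and $Y_t$ are within $15\delta$ in total variation.*

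*Proof.* Let $T=\lceil\delta k^3\rceil$. By Lemma 4.3, choose $K\ge L$ such that $\pi(\text{not $K$-regular})\le\delta/L$. The law of $X_t$ is bounded by $L\pi$ for all $t$. So $X_t$ is $K$-regular with probability at least $1-\delta$, and the same is true of its reflection. With $c_K$ from Lemma 5.1, set $\alpha=\min(1,(c_K\delta^2)^4)$.

Start a third copy at the coordinatewise maximum $H_0=X_0\vee Y_0$. Call $y$ *flat* if $\|\bar y\|_\infty\le2K\sigma$, or if we are in the condensed case. Under the grand coupling, (3) shows that $Y_t$ and $H_t$ are flat whenever $G$ holds and $X_t$ is regular. So each is flat with probability at least $1-2\delta$. These are statements about marginal laws, and they remain true under any coupling.

Run $(X,H)$ under the switching coupling. Lemma 5.1 applies whenever the copies differ, $X_t$ is regular and $H_t$ is flat. Therefore
$$c_Kk^{-3}\sum_{t<T}\mathbb P(G,\ X_t\ne H_t,\ X_t\text{ regular},\ H_t\text{ flat})\le\mathbb E[V(X_0,H_0);G]\le\alpha^{1/4}.$$
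Some term of the sum is at most $\delta$. Equality of the copies is absorbing, so $\mathbb P(X_T\ne H_T)\le5\delta$. The laws of $X_t$ and $H_t$ are thus within $5\delta$ for all $t\ge T$. In particular, the reflection of $H_t$ is then regular with probability at least $1-6\delta$.

Next run $(Y,H)$ under the grand coupling until time $T$, so that $\mathbb E[V(Y_T,H_T);G]\le\alpha^{1/4}$. Reflect both copies. This makes $H$ the lower one and preserves $V$ and flatness. Run the switching coupling for $T$ further steps. The same argument gives
$$\mathbb P(Y_{2T}\ne H_{2T})\le\delta+\delta+6\delta+2\delta=10\delta .$$
The triangle inequality finishes the proof. ∎

## 6. Mixing of the particle process

### 6.1. The upper bound

**Lemma 6.1.** *For every $\varepsilon\in(0,1)$ we have $\tau(\varepsilon)\le\pi^{-2}k^3\log_+M+C_\varepsilon k^3$.*

*Proof.* Take $\delta=\varepsilon/15$ and $L=1$ in Theorem 5.2. Run a stationary copy $X$ and an arbitrary copy $Y$ in the grand coupling. It suffices to find a time $t$ of the stated size with
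$$\mathbb P(\|X_t-Y_t\|_\infty>\alpha\sigma)\le\delta .$$

In the fluid case, Lemma 3.2 gives $\mathbb E\|X_t-Y_t\|_\infty\le C\sigma\sqrt M\beta^t$. The claim follows from (2) and Markov's inequality.

In the condensed case we use Lemma 3.3. At a time $t_1\le C_\delta k^3$, Lemma 3.2 and (5) show that, with probability at least $1-\delta/2$:

- the walks $J^+$ and $J^-$ are at a common position $J$;
- the gaps of $X^+$ and $X^-$ other than gap $J$ have combined total $\Sigma\le C_\delta k^2$.

Every state $z$ between $X^-_{t_1}$ and $X^+_{t_1}$ then satisfies $z_{J-1}+(N-z_J)\le\Sigma$. That is, its gaps other than gap $J$ total at most $\Sigma$. Hence $\Phi(X_{t_1},Y_{t_1})\le3\Sigma\le C_\delta\sigma$. Now apply Lemma 3.2 again for a further $C_\varepsilon k^3$ steps. ∎

### 6.2. The profile

In this subsection, limits are taken along a sequence of pairs $(n,k)$ with $M\to\infty$. Then $k\to\infty$, and eventually we are in the fluid case. Associate with $x$ the function $\tilde x(z)=\bar x_{\lfloor kz\rfloor}/\sigma$ in $L^1[0,1]$. Let $W$ be a standard Brownian bridge.

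**Lemma 6.2.** *Under $\pi$, the function $\tilde x$ converges in distribution to $W$.*

*Proof.* We use [2, Theorem 24.2]. It states that the partial sum process of an exchangeable array converges to $W$ in the Skorokhod topology, provided that, in probability, the row sums tend to $0$, the sums of squares tend to $1$, and the largest absolute entries tend to $0$.

The variables $(\eta_i-\rho)/\sigma$ are exchangeable and sum to zero, and $\rho/\sigma=\sqrt M/k\to0$. Under $\nu$, the bound $k\,\nu(\eta_1^4)\le C\sigma^4/M$ gives
$$\max_i\eta_i/\sigma\to0,\qquad \Big(\sum_i\eta_i^2-k\rho^2\Big)\Big/\sigma^2\to1$$
in probability. Both quantities are increasing in the gaps, so Lemma 4.1(b) transfers these limits to $\pi$. Under $\pi$, the second quantity equals $\sum_i(\eta_i-\rho)^2/\sigma^2$. ∎

**Lemma 6.3.** *Let $Y$ start from $y$, where $y$ and $t$ may vary along the sequence. Suppose that $\sqrt M\beta^t$ is bounded and $\beta^t\varphi(y)/\sigma\to b$. Then $\tilde Y_t$ converges in distribution to $W+b\sin(\pi\,\cdot)$, and $\|\bar Y_t\|_\infty/\sigma$ is tight.*

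*Proof.* Run $Y$ and a stationary copy $X$ in the grand coupling. Note that $t/k^3\to\infty$ and $N\beta^t=O(\sigma)$. Tightness follows from Lemmas 3.2 and 4.3. By Lemma 6.2, it remains to show that
$$\big\|Y_t-X_t-\beta^t\varphi(y)\sin(\pi\,\cdot/k)\big\|_1\big/\sigma\to0\quad\text{in probability.} \tag{12}$$

*Spreading out the initial state.* Fix an integer $K$. Divide the gaps into $K$ consecutive blocks, with sizes between $k/(2K)$ and $2k/K$. Let $\zeta$ have law $\nu_{4K\rho}^{\otimes k}$. Each block sum of $\zeta$ has mean at least $2N$ and variance at most $C_K\sigma^2=o(N^2)$. Condition on all block sums being at least $N$, an event whose probability tends to one.

Choose $y'\in\Omega$ with gaps bounded by $\zeta$ and with the same block sums as $y$. Then $\|y-y'\|_1\le2N/K$. Run a copy $Y'$ from $y'$ in the grand coupling. Its gaps remain dominated by the evolution of $\zeta$, which is stationary before conditioning. By (8) and Lemma 4.1(b), for all times $r$,
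$$\mathbb E\sum_i\big(\eta_i(Y'_r)^3+\eta_i(X_r)^3\big)\le C_Kk\rho(1+\rho)^4\le C_K\sigma^4/N. \tag{13}$$

Both $Y_t$ and $Y_t'$ lie between the copies started at $y\wedge y'$ and $y\vee y'$. The expected difference of those two copies has $j$th coefficient at most $4N\beta_j^t/K$ in absolute value. Consequently
$$\mathbb E\|Y_t-Y'_t\|_1+\beta^t\,\mathbb E|\varphi(y)-\varphi(y')|\le CN\beta^t/K=O(\sigma/K). \tag{14}$$

*Concentration of the difference.* Let $D_r=Y'_r-X_r$ and
$$e_r=\mathbb E\sum_i\big(\eta_i(Y'_r)-\eta_i(X_r)\big)^2 .$$
By Cauchy–Schwarz, Lemma 3.2 and (13),
$$e_r\le(CN\beta^r)^{1/2}(C_K\sigma^4/N)^{1/2}\le C_K\sigma^2\beta^{r/2}.$$

The variables $\hat D_{r+1}(j)-\beta_j\hat D_r(j)$ are martingale differences. Their second moments are at most $\mathbb E(\hat D_{r+1}(j)-\hat D_r(j))^2$, which by (3) is at most $Ck^{-3}e_r$. Using (2),
$$\begin{aligned}\sum_j\mathbb E\big(\hat D_t(j)-\beta_j^t\hat D_0(j)\big)^2&\le\frac{C_K\sigma^2}{k^3}\sum_j\sum_{r<t}\beta_j^{2(t-1-r)}\beta^{r/2}\\&\le\frac{C_K\sigma^2\beta^{(t-1)/2}}{k^3}\sum_j\frac1{1-\beta_j}=o(\sigma^2).\end{aligned}$$

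Also by (2), $\sum_{j\ge2}\beta_j^t|\hat D_0(j)|\le2N\sum_{j\ge2}\beta_j^t=o(\sigma)$. Finally, $\hat D_0(1)=\varphi(y')-\varphi(X_0)$, and $\beta^t\varphi(X_0)/\sigma\to0$ in probability by Lemma 4.3.

So (12) holds with $Y',y'$ in place of $Y,y$. Combining this with (14) and letting $K\to\infty$ proves (12). ∎

**Theorem 6.4.** *If $M\to\infty$ and $t=\pi^{-2}k^3(\log M+s+o(1))$ for a fixed real $s$, then $\Delta(t)\to\operatorname{erf}(\frac12e^{-s/2})$.*

*Proof.* By (2) and $M\le k$, we have $\sqrt M\beta^t\to e^{-s/2}$. The function $\varphi$ is increasing and changes sign under reflection. So $|\varphi|$ is maximized at the greatest state, where $\varphi\sim2N/\pi$. Put $b_s=(2/\pi)e^{-s/2}$.

Let $\gamma_b$ be the law of $W+b\sin(\pi\,\cdot)$, and let $\Gamma(f)=2\int_0^1f(z)\sin(\pi z)\,dz$. In the sine expansion of $W$, the first coefficient $\Gamma(W)$ is $N(0,2/\pi^2)$ and is independent of the others. Hence $\gamma_b$ has density $g(\Gamma)$ with respect to $\gamma_0$, where $g(z)=\exp(\pi^2(2bz-b^2)/4)$, and
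$$\|\gamma_b-\gamma_0\|_{TV}=\operatorname{erf}(\pi|b|/4).$$

For the lower bound, start at the greatest state and test the event $\{\Gamma(\tilde x)>b_s/2\}$. Lemmas 6.2 and 6.3 give $\liminf\Delta(t)\ge\operatorname{erf}(\pi b_s/4)$.

For the upper bound, let $y$ be a worst starting state at time $t$. Fix $\delta\in(0,1)$ and set $t_0=t-2\lceil\delta k^3\rceil$. Pass to a subsequence on which $\Delta(t)$ tends to its upper limit and $\beta^{t_0}\varphi(y)/\sigma\to b$. Then $|b|\le b_se^{\pi^2\delta}$.

Truncate $g$ and renormalize, to obtain a bounded continuous $g'$ such that $\gamma'=g'(\Gamma)\gamma_0$ is within $\delta/3$ of $\gamma_b$. Define the probability measure $\mu(x)\propto g'(\Gamma(\tilde x))\,\pi(x)$. By Lemma 6.2:

- eventually $\mu\le L\pi$, for some constant $L$;
- under $\mu$, the law of $\tilde x$ converges to $\gamma'$;
- $\lim\|\mu-\pi\|_{TV}\le\operatorname{erf}(\pi|b|/4)+\delta$.

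Combine Lemma 6.3, Skorokhod's representation theorem and a maximal coupling of $\gamma'$ and $\gamma_b$. This couples $X_0\sim\mu$ with $Y_{t_0}$ so that, for every $\alpha>0$,
$$\limsup\mathbb P(\|X_0-Y_{t_0}\|_1>\alpha\sigma)\le\delta/3 .$$
Both $\|\bar X_0\|_\infty/\sigma$ and $\|\bar Y_{t_0}\|_\infty/\sigma$ are tight. After enlarging $L$, we therefore also have $\mathbb P(\|X_0-Y_{t_0}\|_\infty>L\sigma)\le\delta/3$.

Theorem 5.2 now applies to the remaining $t-t_0$ steps. Running the chain cannot increase the distance from $\mu$ to $\pi$, so
$$\limsup\Delta(t)\le\operatorname{erf}\big(\pi b_se^{\pi^2\delta}/4\big)+16\delta .$$
Let $\delta\to0$. ∎

### 6.3. The cutoff threshold

**Theorem 6.5.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for all $n>k\ge3$,*
$$\Big|\tau(\varepsilon)-\frac{k^3}{\pi^2}\log_+\frac{k^2(n-k)}{n(2n-k)}\Big|\le C_\varepsilon k^3 .$$
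*A sequence of these chains has cutoff if and only if $k/\sqrt n\to\infty$ and $n-k\to\infty$.*

*Proof.* The upper bound is Lemma 6.1. If the lower bound failed, there would be a sequence with $\pi^2\tau(\varepsilon)/k^3-\log_+M\to-\infty$. This forces $M\to\infty$. It then contradicts Theorem 6.4, applied with any $s$ for which $\operatorname{erf}(\frac12e^{-s/2})>\varepsilon$.

Since
$$\tfrac18\min(k^2/n,\,n-k)\le M\le\min(k^2/n,\,n-k),$$
the stated condition is equivalent to $M\to\infty$. When it holds, the estimate for $\tau(\varepsilon)$ gives cutoff.

Otherwise $M$ is bounded along a subsequence. There $\tau(1-\varepsilon)\le\tau(\frac12)=O(k^3)$, uniformly in $\varepsilon<\frac12$. On the other hand, (4) and (2) give $\tau(\varepsilon)\ge ck^3\log(1/(2\varepsilon))$. For small $\varepsilon$, the ratio $\tau(1-\varepsilon)/\tau(\varepsilon)$ stays below $\frac12$ along this subsequence, so there is no cutoff. ∎

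**Remark.** When $M$ stays bounded, we have shown that $\tau(\varepsilon)$ has order $k^3$ for each $\varepsilon<\frac12$, but we have not identified the limiting shape of $\Delta$. It would be interesting to find it at the adsorption transition, where $k/\sqrt n$ tends to a positive constant.
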